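\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][proof]{\par\noindent{\bf #1:}\par}{\ $\square$\par\medskip}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rot}{\mathcal R}
\newcommand{\K}{\mathcal K}
\newcommand{\td}{\tilde}

\begin{document}

\begin{center}
{\large\bf Unions of arcs and positive step symbols are determined, up to congruence, by their Toeplitz determinants}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}

{\bf Abstract}: This article deals with the inverse problem for Toeplitz determinants. We prove that two finite unions of arcs of the unit circle whose indicator functions have the same Toeplitz determinants differ by a rotation or a reflection. No genericity assumption is made, and equality for a set of sizes of positive upper density is enough. The result holds more generally among step symbols that are either strictly positive, or nonnegative with algebraic values. For strictly positive step symbols, agreement of the large $n$ asymptotics to all orders already suffices. The proof continues the recursion satisfied by the determinants to negative sizes, where a single identity turns into a one-parameter family of identities.

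\section{Introduction: General setting and a dynamical reformulation of the problem}

\subsection{General setting}

We call \emph{step symbol} a real function on $\R/2\pi\Z$ that is constant on each arc of a finite partition of the circle. Values at the endpoints are ignored. Its Toeplitz matrices and determinants are
\begin{equation}
T_n(f)=\left(\frac1{2\pi}\int_0^{2\pi}f(\theta)e^{-i(j-k)\theta}d\theta\right)_{1\le j,k\le n},\qquad D_n(f)=\det T_n(f),\qquad D_0=1 .
\end{equation}
When $f$ is the indicator function of a finite union of arcs $\mathcal I$, the number $Z_n(\mathcal I)=D_n(f)$ is the probability that all the eigenangles of a Haar unitary matrix of size $n$ lie in $\mathcal I$. Two symbols are \emph{congruent} if $\td f(\theta)=f(\theta_0\pm\theta)$ for some $\theta_0$. Congruent symbols have the same determinants.

Much is known about the direct problem. Widom \cite{Widom} found the asymptotics of $Z_n(\mathcal I)$ for one arc. Marchal \cite{M1} extended them to all orders with the topological recursion, and treated equally spaced arcs of equal length in \cite{M1,M2}. For several intervals, the expansions are built from a hyperelliptic curve branched at the endpoints, and contain its theta function evaluated along the multiples of the vector of filling fractions \cite{DIZ,BG,M1}.

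Since a curve is determined by its theta function (Torelli's theorem), it is natural to ask whether the sequence $Z_n(\mathcal I)$ determines $\mathcal I$. There are two reasons for doubt. First, when the filling fractions are rational, as for the symmetric sets of \cite{M1}, the theta function is sampled at only finitely many points. Second, the determinants record only the moduli of the Verblunsky coefficients, which are nonlinear analogues of the Fourier coefficients, and the linear version of the statement is false. For instance, the indicator functions of
\[
\left[0,\tfrac\pi2\right]\cup\left[\tfrac{3\pi}4,\tfrac{5\pi}4\right]\qquad\text{and}\qquad\left[0,\tfrac{3\pi}4\right]\cup\left[\tfrac{5\pi}4,\tfrac{3\pi}2\right]
\]
have Fourier coefficients of equal moduli. This is one of Patterson's homometric pairs \cite{Patterson}.

The closest results that we know use other data. Courtney \cite{Courtney} recovers a union of arcs from finitely many Fourier coefficients, phases included. The unitary equivalence class of the infinite Toeplitz operator, on the other hand, retains only the number of arcs \cite{Rosenblum}. We are not aware of an earlier uniqueness theorem for the determinants.

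\begin{definition}
The class $\mathcal S$ consists of the strictly positive step symbols, together with the positive multiples of the nonzero, nonnegative step symbols whose values are algebraic numbers.
\end{definition}

The positions of the jumps are arbitrary. In particular, {\bf $\mathcal S$ contains the indicator function of every finite union of arcs of positive length}.

\begin{theorem}[Uniqueness]\label{Main}
Let $f,\td f\in\mathcal S$. If $D_n(f)/D_n(\td f)$ takes the same value for all $n$ in a set of positive upper density, then $f$ and $\td f$ are congruent.
\end{theorem}

\begin{corollary}\label{Cor}
The following statements hold.
\begin{enumerate}
\item If two finite unions of arcs of positive length are not congruent, the set of $n$ such that $Z_n(\mathcal I)=Z_n(\td{\mathcal I})$ has density zero.
\item For every $M$ there is an integer $n(M)$ such that two symbols of $\mathcal S$ with at most $M$ jumps and the same first $n(M)$ determinants are congruent.
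\item If the Verblunsky coefficients of $f,\td f\in\mathcal S$ have the same moduli from some index on, then $\td f$ is congruent to a multiple of $f$.
\item Let $f,\td f$ be arbitrary real step symbols. If $T_n(f)$ and $T_n(\td f)$ have the same characteristic polynomial for a set of $n$ of positive upper density, then $f$ and $\td f$ are congruent.
\end{enumerate}
\end{corollary}

\begin{theorem}[Uniqueness from the asymptotics]\label{Asym}
Let $f,\td f$ be strictly positive step symbols and let $\rho>0$. If $D_n(f)/D_n(\td f)=\rho+O(n^{-k})$ for every $k$, then $f$ and $\td f$ are congruent.
\end{theorem}

We view the determinants as the output of a birational dynamical system in which $n$ is the time. The proof then has three parts.
\begin{itemize}
\item Section \ref{Weak} proves uniqueness when the determinants agree along a whole family of nearly constant symbols.
\item Sections \ref{Pos} and \ref{Gaps} prove a transversality property, at time $0$, of the Zariski closure of the orbit. For positive symbols it follows from Fisher--Hartwig asymptotics and a conserved symplectic form. Symbols that vanish on arcs are turned into positive ones by a field automorphism of $\C$.
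\item Section \ref{Cross} runs the recursion backwards through the singular time $0$. Transversality makes a free parameter appear, which supplies the family required by the first part.
\end{itemize}
The recursion is a form of the known isomonodromic equations for semi-classical weights \cite{FW}, whose continuous ancestor is \cite{JMMS}. Three general ideas are also borrowed: expansion along a particular solution, as in difference Galois theory \cite{CR}; comparison of two systems through iterated derivatives of their outputs, as in control theory \cite{Sussmann}; and crossing a singularity by perturbing it, as in singularity confinement \cite{GRP}.

\subsection{Reformulation as a birational dynamical system}

Let $f$ be a non-constant step symbol and let $\Lambda$ be the set of its jump points $z=e^{i\theta_z}$. We put
\[
s(z)=f(\theta_z+)-f(\theta_z-),\qquad \mu=\int_0^{2\pi}f\,d\theta ,
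\]
and $s=0$ outside $\Lambda$. Note that $\sum_z s(z)=0$. Let $\mathcal V$ be the complex vector space of families $A=(A_z)_{z\in\Lambda}$ with
\[
A_z=\begin{pmatrix}b_z&u_z\\ v_z&-b_z\end{pmatrix},\quad \sum_z b_z=0,\qquad\text{and write}\quad S=\sum_zA_z=\begin{pmatrix}0&U\\ V&0\end{pmatrix}.
\]
We define two transformations of $\mathcal V$:
\[
\Rot:(b_z,u_z,v_z)\mapsto(b_z,\,zu_z,\,z^{-1}v_z),\qquad \K_c:A_z\mapsto(1+cS)A_z(1+cS)^{-1}.
\]
The map $\K_c$ preserves $S$. Its inverse is $\K_{-c}$, because $S^2$ is scalar. Finally we set
\begin{equation}
\Phi(N,A)=\left(N+1,\ \K_{1/(N+1)}\Rot A\right),\qquad e(N,A)=1-\frac{UV}{N^2}.
\end{equation}
The map $\Phi$ is birational, with $\Phi^{-1}(N,A)=(N-1,\Rot^{-1}\K_{-1/N}A)$.

Assume that no $D_n(f)$ vanishes. Let $p_n$ be the monic orthogonal polynomials of the weight $f$ on the unit circle, and let $\gamma_n=p_n(0)$. The Verblunsky coefficients are the numbers $-\bar\gamma_{n+1}$.

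\begin{lemma}[Dynamical reformulation]\label{Dyn}
Let $P_0=(0,A(0))$, where
\begin{equation}\label{Init}
A_z(0)=\frac{s(z)}{i\mu}\,Q,\qquad Q=\begin{pmatrix}-1&1\\-1&1\end{pmatrix}.
\end{equation}
The orbit $P_n=\Phi^n(P_0)=(n,A(n))$ is well defined for $n\ge0$, and $\Phi$ is a local isomorphism at each of its points. Along it we have $b_z^2+u_zv_z=0$, $v_z=\bar u_z$, $b_z\in i\R$ and $U=n\gamma_n$. For $n\ge1$,
\begin{equation}\label{Output}
e(P_n)=1-|\gamma_n|^2=\frac{D_{n+1}D_{n-1}}{D_n^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal L(G)=\frac1{2\pi}\int G(e^{i\theta})f\,d\theta$, $\nu_n=D_{n+1}/D_n$ and $p_n^*(z)=z^n\overline{p_n(1/\bar z)}$. For $0\le j\le n$ we have $\mathcal L(z^{-j}p_n)=\nu_n\delta_{j,n}$ and $\mathcal L(z^{-j}p_n^*)=\nu_n\delta_{j,0}$. The Szeg\H{o} recursion \cite{Simon}, which only requires $D_n\neq0$, reads
\[
\begin{pmatrix}p_{n+1}\\ p_{n+1}^*\end{pmatrix}=(1+X_{n+1})\begin{pmatrix}z&0\\0&1\end{pmatrix}\begin{pmatrix}p_n\\ p_n^*\end{pmatrix},\qquad X_n=\begin{pmatrix}0&\gamma_n\\ \bar\gamma_n&0\end{pmatrix},
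\]
with $\nu_{n+1}=\nu_n\det(1+X_{n+1})$. Define
\begin{equation}\label{DefA}
A_z(n)=\frac{s(z)z^{-n}}{2\pi i\,\nu_n}\begin{pmatrix}p_n(z)\\ p_n^*(z)\end{pmatrix}\begin{pmatrix}-p_n^*(z)&p_n(z)\end{pmatrix}.
\end{equation}
This agrees with \eqref{Init} and satisfies the stated relations between $b_z,u_z,v_z$. Integration by parts gives $\mathcal L(zG')=-\frac1{2\pi i}\sum_zs(z)G(z)$ for every Laurent polynomial $G$. For $G=z^{-n}p_n^2$, $z^{-n}(p_n^*)^2$ and $z^{-n}p_np_n^*$, the left side equals $-n\gamma_n\nu_n$, $n\bar\gamma_n\nu_n$ and $0$ respectively. Hence $\sum_zA_z(n)=nX_n$.

By the Szeg\H{o} recursion, $A(n+1)$ is the conjugate of $\Rot A(n)$ by $1+X_{n+1}$. Summing over $z$ gives $S(\Rot A(n))=(n+1)X_{n+1}$. This conjugation is therefore $\K_{1/(n+1)}$, and all the claims follow.
\end{proof}

Given an integer $q\ge1$, we write
\begin{equation}\label{DefE}
E=\prod_{|j|<q}(e\circ\Phi^j)^{q-|j|},\qquad E_n(f)=\frac{D_{n+q}(f)D_{n-q}(f)}{D_n(f)^2}=E(P_n)\quad(n\ge q).
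\end{equation}
Neither the orbit nor $E_n(f)$ changes when $f$ is multiplied by a nonzero constant.

\begin{remark}\label{BS}\rm
Suppose that $f\ge0$ and that $E_n(f)=1$ for all large $n$ in a class modulo $q$. Then $\gamma_n=0$ for all large $n$. Thus $f$ is a Bernstein--Szeg\H{o} weight $\nu_n/|p_n|^2$ \cite{Simon}. Being a continuous step symbol, it is constant.
\end{remark}

When two symbols are compared, the objects attached to the second one carry a tilde. We keep the letters $\Phi$, $\Rot$ and $P_n$ for the joint system on $\C\times\mathcal V\times\td{\mathcal V}$. The next lemma applies to a single orbit and to a joint orbit.

\begin{lemma}[Closure of the orbit]\label{Closure}
There are an irreducible variety $Z$ and an integer $q_0\geq 1$ such that, for every positive multiple $q$ of $q_0$:
\begin{enumerate}
\item $Z$ is the Zariski closure of $\{P_{mq}:m\ge m_0\}$ for every $m_0\ge0$;
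\item $\Phi^q$ and $\Phi^{-q}$ map $Z$ into $Z$ wherever they are regular;
\item $Z$ is smooth at $P_0$, and $dN\neq0$ on $T_{P_0}Z$.
\end{enumerate}
For a joint orbit, the projections of $Z$ to the varieties of the two single orbits are submersions at $P_0$.
\end{lemma}

\begin{proof}
Any two of the sets $\{P_{mq}:m\ge m_0\}$ contain a third one. By Noetherianity there is a smallest set $Z$ among their closures. It is unchanged if $m_0$ is increased or $q$ is replaced by a multiple.

Each irreducible component of $Z$ contains a dense set of orbit points, at which $\Phi^q$ is a local isomorphism. The closures of the images of the components cover $Z$, so $\Phi^q$ permutes the components. After replacing $q$ by a multiple, it fixes each of them. A component that contains one point $P_{mq}$ then contains all the later ones, so $Z$ is irreducible. The map $\Phi^q$ restricts to a birational map of $Z$, which gives 2 and then 1.

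It follows that $\Phi^q$ identifies the germs of $Z$ at the successive points $P_{mq}$. It preserves $dN$ and commutes with the projections, which are dominant. The remaining properties hold on a dense open subset of $Z$. They therefore hold at some $P_{mq}$, hence at $P_0$.
\end{proof}

\section{Study of the nearly constant case}\label{Weak}

This section is devoted to the following result.

\begin{proposition}\label{WeakProp}
Let $h,\td h$ be non-constant step symbols of mean zero, and let $\td\epsilon=\epsilon+O(\epsilon^2)$ be a real function of $\epsilon$. Let $q\ge1$ and $n_1\in\Z$. Assume that
\[
E_n(1+\epsilon h)=E_n(1+\td\epsilon\,\td h)
\]
for all small real $\epsilon$ and all $n\ge q$ with $n\equiv n_1\pmod q$. Then $h$ and $\td h$ are congruent.
\end{proposition}

Let $s,\td s$ be the jumps of $h,\td h$, and let $o\in\mathcal V\times\td{\mathcal V}$ be the point $A_z=s(z)Q$, $\td A_z=\td s(z)Q$. For fixed $n$, the joint orbit of $1+\epsilon h$ and $1+\td\epsilon\td h$ is
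\begin{equation}\label{Small}
P_n^\epsilon=\left(n,\ \frac{\epsilon}{2\pi i}\Rot^no+O(\epsilon^2)\right).
\end{equation}

\subsection{A family of derivations}

For $k\in\Z$ we put
\[
U_k=\sum_zz^ku_z,\qquad V_k=\sum_zz^{-k}v_z,\qquad B_k=\sum_zz^kb_z,\qquad H_k=U_kV_k .
\]
The derivative of $\Rot^{-k}\K_c\Rot^k$ at $c=0$ is the vector field $\partial_k$ given by
\begin{equation}\label{Der}
\partial_ku_z=-2b_zz^{-k}U_k,\qquad \partial_kv_z=2b_zz^kV_k,\qquad \partial_kb_z=z^{-k}U_kv_z-z^kV_ku_z .
\end{equation}
We let $\partial_k$ act on polynomials on $\mathcal V\times\td{\mathcal V}$, by the same formulas on both factors. Composition with $\Rot$ shifts the indices:
\begin{equation}\label{Shift}
H_k\circ\Rot=H_{k+1},\qquad (\partial_kG)\circ\Rot=\partial_{k+1}(G\circ\Rot).
\end{equation}
In the recursion, the field $\partial_k$ acts only once, with the prescribed strength $1/k$. The next lemma says that the two systems still have the same output when the fields act in any order and with any strengths.

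\begin{lemma}\label{Control}
Under the assumptions of Proposition \ref{WeakProp}, every polynomial $\partial_{k_1}\cdots\partial_{k_r}(H_k-\td H_k)$, $r\ge0$, vanishes at $o$.
\end{lemma}

\begin{proof}
Consider the rational functions of $(N,A,\td A)$ whose denominator does not vanish identically on $A=\td A=0$. Each has a Taylor expansion $\sum_m F_m$, where $F_m$ is homogeneous of degree $m$ in $(A,\td A)$ with coefficients in $\C(N)$. Let $I$ be the set of those $F$ such that, for every large $n\equiv n_1$, we have $F(P_n^\epsilon)=0$ for all small $\epsilon$. It is a vector space over $\C(N)$, it is stable under composition with $\Phi^q$, and it contains $E-\td E$. Let $L_m$ be the space of the terms $F_m$ of those $F\in I$ with $F_0=\dots=F_{m-1}=0$.

\emph{Step 1: $L_m$ has a basis independent of $N$.} The space $L_m$ is stable under the substitution $\mathsf T$ that replaces $N$ by $N+q$ and composes with $\Rot^q$. Take as coordinates the $u$'s, the $v$'s and all but one of the $b$'s of each system. Every monomial $M$ then satisfies $M\circ\Rot^q=\chi_MM$ with $\chi_M\ne0$.

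Let $G=M_0+\sum_Mg_M(N)M$ belong to the reduced echelon basis of $L_m$. Then $\mathsf TG$ and $\chi_{M_0}G$ have the same pivot coordinates, so they are equal. Thus $\chi_Mg_M(N+q)=\chi_{M_0}g_M(N)$. If $g_M\neq0$, letting $N\to\infty$ gives $\chi_M=\chi_{M_0}$, and the periodic rational function $g_M$ is constant. Therefore $L_m=\C(N)\otimes L_m^0$, where $L_m^0$ is a space of polynomials with complex coefficients spanned by eigenvectors of $\Rot^q$.

\emph{Step 2: $\partial_kL_m^0\subset L_{m+1}^0$.} Let $G\in L_m^0$ satisfy $G\circ\Rot^q=\chi G$, and choose $F=G+F_{m+1}+\cdots$ in $I$. The function $F\circ\Phi^q-\chi F$ has no term of degree $\le m$. Its term of degree $m+1$ is
\[
\chi\sum_{j=1}^q\frac{\partial_jG}{N+j}+\mathsf TF_{m+1}-\chi F_{m+1}\ \in L_{m+1}.
\]
The linear forms vanishing on $L_{m+1}^0$ are spanned by eigenforms of $\Rot^q$. Let $\ell$ be one of these, with eigenvalue $\chi'$, and let $g=\ell(F_{m+1})\in\C(N)$. Then
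\[
\chi\sum_{j=1}^q\frac{\ell(\partial_jG)}{N+j}=\chi g(N)-\chi'g(N+q).
\]
The left side has at most one pole in $-j+q\Z$. If $g$ had a pole in this class, the right side would have at least two: the largest pole of $g$, and the smallest one minus $q$. Hence neither side has a pole there, and $\ell(\partial_jG)=0$. This proves the claim for $1\le k\le q$, and \eqref{Shift} extends it to all $k$.

\emph{Step 3: conclusion.} The expansion of $E-\td E$ begins with
\[
-\sum_{|j|<q}\frac{q-|j|}{(N+j)^2}\,(H_j-\td H_j).
\]
By Step 1 and \eqref{Shift}, every $H_k-\td H_k$ lies in $L_2^0$. By Step 2, every polynomial $G$ of the statement lies in some $L_m^0$, and so does $G\circ\Rot^{-n_1}$. From \eqref{Small} we get $G(\Rot^{jq}o)=0$ for all large $j$. This is a finite sum of geometric sequences in $j$ with nonzero ratios, so it vanishes for $j=0$ too.
\end{proof}

\subsection{Recovery of the jumps}

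The functions $U_k,V_k$ are constant along the flow of $\partial_k$, because $B_0=0$. This flow is therefore defined for all complex times. Let $\mathfrak p$ be the ideal of polynomials that vanish at all the points reached from $o$ by finite compositions of these flows. By Taylor's formula, $\mathfrak p$ consists of the polynomials all of whose iterated derivatives vanish at $o$. In particular it is stable under every $\partial_k$.

The ideal $\mathfrak p$ is prime. Indeed, if $F,G\notin\mathfrak p$, concatenating two lists of flows gives an entire function of the times along which neither $F$ nor $G$ vanishes identically. We write $\equiv$ for equality modulo $\mathfrak p$. By Lemma \ref{Control}, and because the flows act by conjugation on each $A_z$,
\begin{equation}\label{Basic}
H_k\equiv\td H_k,\qquad u_zv_z\equiv-b_z^2,\qquad \td u_z\td v_z\equiv-\td b_z^2 .
\end{equation}

\begin{lemma}\label{Pointed}
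If $b_y\equiv\td b_{\td y}$ for some $y\in\Lambda$ and $\td y\in\td\Lambda$, then $s(y\zeta)=\td s(\td y\zeta)$ for all $|\zeta|=1$. Likewise, if $b_y\equiv b_{y'}$ with $y,y'\in\Lambda$, then $s(y\zeta)=s(y'\zeta)$ for all $\zeta$.
\end{lemma}

\begin{proof}
We prove the first statement. The second follows from the same computation with the first system playing both roles. Rotating the jump points of one system changes neither $H_k$ nor $\partial_k$, so we may take $y=\td y=1$. We omit this index.

Put $g_k=\sum_zs(z)z^k$, so that $g_{-k}=\bar g_k$. At $o$ we have
\[
U_k=g_k,\qquad V_k=-\bar g_k,\qquad B_k=-g_k,\qquad u=-v=-b=s(1),
\]
and $s(1)=\td s(1)\ne0$. We must show that $g_k=\td g_k$ for all $k$.

The polynomials $U_kv$ and $-V_ku$ have sum $\partial_kb$ and product $\equiv H_kb^2$. Both are the same for the two systems. Since $\mathfrak p$ is prime, for each $k$ we have
\begin{equation}\label{Alt}
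U_kv\equiv\td U_k\td v\qquad\text{or}\qquad U_kv\equiv-\td V_k\td u .
\end{equation}
At $o$, these alternatives give $\td g_k=g_k$ and $\td g_k=-\bar g_k$ respectively.

Suppose that $\td g_k\ne g_k$ for some $k$. Then the second alternative holds and $\operatorname{Re}g_k\ne0$. Applying $\partial_l$ to it gives
\[
-U_lB_{k-l}\,v+b\,U_kV_l\equiv-\td V_l\td B_{l-k}\,\td u+\td b\,\td V_k\td U_l .
\]
We evaluate at $o$ and put $m=k-l$:
\begin{equation}\label{Bisp}
g_k\,(\bar g_l+\td g_l)=g_lg_m-\overline{\td g_l\,\td g_m}.
\end{equation}
The right side is symmetric in $l$ and $m$, so $\bar g_l+\td g_l=\bar g_m+\td g_m$. If this number is nonzero, then \eqref{Alt} forces $\td g_l=g_l$ and $\td g_m=g_m$. Equation \eqref{Bisp} becomes $g_k\operatorname{Re}g_l=i\operatorname{Im}(g_lg_m)$ with $\operatorname{Re}g_l\neq0$, which contradicts $\operatorname{Re}g_k\ne0$.

Hence $\td g_l=-g_{-l}$ for all $l$, that is, $\td s(\zeta)=-s(1/\zeta)$. At $\zeta=1$ this contradicts $s(1)=\td s(1)\neq0$.
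\end{proof}

\begin{proof}[proof of Proposition \ref{WeakProp}]
By \eqref{Der}, $\partial_k=\sum_\zeta\zeta^k\partial^{(\zeta)}$ is a finite sum of geometric sequences in $k$. Each $\partial^{(\zeta)}$ is thus a linear combination of the $\partial_k$, and preserves $\mathfrak p$. For $\zeta=1$,
\[
\partial^{(1)}b_z=0,\qquad \partial^{(1)}(u_yv_x)=-2(b_y-b_x)\,u_yv_x .
\]
We separate the geometric sequences in $H_k\equiv\td H_k$, apply the powers of $\partial^{(1)}$, and invert a Vandermonde matrix over the fraction field modulo $\mathfrak p$. For every $\zeta$ and every class $\delta$, this gives
\begin{equation}\label{Graded}
\sum_{\substack{y/x=\zeta\\ b_y-b_x\equiv\delta}}u_yv_x\ \equiv\sum_{\substack{y/x=\zeta\\ \td b_y-\td b_x\equiv\delta}}\td u_y\td v_x .
\end{equation}

Order lexicographically the real vector space spanned by the classes of the $b_z$ and $\td b_z$, taking the value at $o$ as first coordinate. Choose $y,x\in\Lambda$ with $b_y$ maximal and $b_x$ minimal, and choose $\td y,\td x\in\td\Lambda$ in the same way. Since the jumps sum to zero, $b_xb_y$ and $\td b_{\td x}\td b_{\td y}$ are negative at $o$.

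Let $\Gamma$ be the group of rotations preserving $s$. On a $\Gamma$-invariant family $A$, both $U_k$ and $V_k$ vanish unless $\zeta^k=1$ for all $\zeta\in\Gamma$. The flows therefore preserve $\Gamma$-invariance, and $A_{\zeta z}\equiv A_z$ for $\zeta\in\Gamma$. Together with Lemma \ref{Pointed}, this shows that the maximum is attained exactly on $y\Gamma$, and the minimum exactly on $x\Gamma$.

For $\delta=b_y-b_x$, the left side of \eqref{Graded} is thus $|\Gamma|u_yv_x\not\equiv0$ if $\zeta\in(y/x)\Gamma$, and it is empty otherwise. It is also empty for every larger $\delta$. The right side has the same description. Hence $\Gamma=\td\Gamma$ and, using also $-\delta$,
\[
b_y-b_x\equiv\td b_{\td y}-\td b_{\td x},\qquad u_yv_x\equiv\td u_{\td y}\td v_{\td x},\qquad u_xv_y\equiv\td u_{\td x}\td v_{\td y}.
\]
Multiplying the last two relations gives $(b_xb_y)^2\equiv(\td b_{\td x}\td b_{\td y})^2$ by \eqref{Basic}. The signs at $o$ then give $b_xb_y\equiv\td b_{\td x}\td b_{\td y}$. The pairs $\{b_y,-b_x\}$ and $\{\td b_{\td y},-\td b_{\td x}\}$ have the same sum and product, so they coincide.

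If $b_y\equiv\td b_{\td y}$, Lemma \ref{Pointed} shows that $h$ and $\td h$ have the same jumps after a rotation. Otherwise $b_y\equiv-\td b_{\td x}$, and we rename the data of the second system by $(z,\td b,\td u,\td v)\mapsto(1/z,-\td b,\td v,\td u)$. This preserves $\td H_k$ and \eqref{Der}, and replaces $\td s(z)$ by $-\td s(1/z)$, which is the jump function of $\td h(-\theta)$. Lemma \ref{Pointed} applies again. A step symbol of mean zero is determined by its jumps, so $h$ and $\td h$ are congruent.
\end{proof}

\section{Symbols of arbitrary amplitude}

\subsection{Known results}

We shall use three theorems. The first one is the case of \cite[Theorem 1.8]{DIK} with constant potential, no root singularity and purely imaginary jump exponents $i\tau_z$.

\begin{theorem}[Deift--Its--Krasovsky]\label{FH}
Let $f$ be a strictly positive step symbol and let $\tau_z=\frac1{2\pi}\ln\frac{f(\theta_z+)}{f(\theta_z-)}$. There are constants $c_z$, with $|c_z|=|\Gamma(1+i\tau_z)/\Gamma(-i\tau_z)|=|\tau_z|$, such that
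\[
n\gamma_n=\sum_{z\in\Lambda}c_z\,z^n\,n^{-2i\tau_z}+o(1).
\]
\end{theorem}

\begin{theorem}[Baker {\cite[Chapter 2]{Baker}}]\label{BakerThm}
A nonzero linear combination, with algebraic coefficients, of logarithms of algebraic numbers is transcendental.
\end{theorem}

\begin{theorem}[Bell--Ghioca--Tucker \cite{BGT}]\label{DML}
Let $\Psi$ be a rational self-map of a quasi-projective variety, let $P$ be a point whose forward orbit stays in the domain of definition of $\Psi$, and let $Y$ be a closed subvariety. Then $\{n:\Psi^n(P)\in Y\}$ is the union of finitely many arithmetic progressions and a set of Banach density zero.
\end{theorem}

\subsection{Transversality for strictly positive symbols}\label{Pos}

Let $f\geq0$ be a non-constant step symbol, and let $Z$ be the variety of Lemma \ref{Closure}. The relations $b_z^2+u_zv_z=0$ hold on $Z$. Differentiating them at $P_0$ gives $dv_z-du_z=2\,db_z$. Since $\sum_z b_z=0$,
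\begin{equation}\label{UV}
dU=dV\quad\text{on }T_{P_0}Z .
\end{equation}
We call a point \emph{real} if $N\in\R$, $v_z=\bar u_z$ and $b_z\in i\R$. The orbit is real, so $Z$ is stable under the corresponding conjugation. Near the smooth point $P_0$, its real points form a manifold whose tangent space spans $T_{P_0}Z$ over $\C$. By \eqref{UV}, $dU$ is real on real tangent vectors. The same remarks apply to a joint orbit.

\begin{definition}
The symbol $f$ is transversal if $dU$ does not vanish identically on $T_{P_0}Z\cap\ker dN$.
\end{definition}

\begin{proposition}\label{TransPos}
Every strictly positive, non-constant step symbol is transversal.
\end{proposition}

Let $\mathcal M\subset\mathcal V$ be the manifold of real families of nonzero nilpotent matrices. It has coordinates $(J,\phi)$ given by
\[
b_z=iJ_z,\qquad u_z=-iJ_ze^{i\phi_z},\qquad J_z\in\R\setminus\{0\},\qquad\sum_zJ_z=0 .
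\]
Let $\omega=\sum_zdJ_z\wedge d\phi_z$ and $\theta=(\theta_z)_z$. The map $\Rot$ is the translation $\phi\mapsto\phi+\theta$. By \eqref{Der}, the flow $A_z\mapsto e^{tS}A_ze^{-tS}$ of $\partial_0$ is
\begin{equation}\label{Ham}
\dot J_z=\frac{\partial H}{\partial\phi_z},\qquad\dot\phi_z=-\frac{\partial H}{\partial J_z},\qquad H=UV=\Big|\sum_zJ_ze^{i\phi_z}\Big|^2 .
\end{equation}
When $c^2H<1$, the map $\K_c$ is this flow at time $\operatorname{artanh}(c\sqrt H)/\sqrt H$. It is thus the time-one flow of a function of $H$. Hence every step of the recursion preserves $\omega$ near the orbit of $f$. The next lemma is a standard averaging statement, proved in Appendix \ref{App}.

\begin{lemma}\label{Wave}
Let $f$ be strictly positive and non-constant. Along its orbit, $J_z(n)\to\tau_z$. Moreover, there are a neighborhood $\mathcal O$ of $A(0)$ in $\mathcal M$ and a $C^1$ map $W=(J^\infty,\psi^\infty):\mathcal O\to\mathcal M$ with the following properties. The differential of $W$ is invertible and $W^*\omega=\omega$. For $A\in\mathcal O$, the forward orbit of $(0,A)$ is well defined and satisfies
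\begin{equation}\label{WaveEq}
J(n)\to J^\infty,\qquad\phi(n)-n\theta+2J^\infty\ln n\to\psi^\infty .
\end{equation}
\end{lemma}

\begin{proof}[proof of Proposition \ref{TransPos}]
Let $\dim Z=k+1$, and let $q$ be as in Lemma \ref{Closure}. The real points of $Z\cap\{N=0\}$ near $P_0$ form a real manifold $\Sigma\subset\mathcal O$ of dimension $k$. Take the Zariski closure of $\{(1/N,A):(N,A)\in Z,\ N\neq0\}$, and let $Z_\infty\subset\mathcal V$ be its fiber over $1/N=0$. This fiber has complex dimension at most $k$. Its real points form a real algebraic set of dimension at most $k$.

Fix $A\in\Sigma$ and $t\in\R$. The multiples $n$ of $q$ for which $n\theta$ lies in a given neighborhood of $0$ modulo $2\pi$ have bounded gaps. The linear flow $t\mapsto 2tJ^\infty$ on the torus is recurrent, and the increments of $\ln n$ tend to zero. We can therefore find multiples $n\to\infty$ of $q$ such that $n\theta\to0$ and $2J^\infty\ln n\to2tJ^\infty$ modulo $2\pi$. At these times the orbit of $(0,A)$ lies in $Z$. By \eqref{WaveEq},
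\[
\left(J^\infty(A),\ \psi^\infty(A)-2tJ^\infty(A)\right)\in Z_\infty .
\]
This $C^1$ map of $(A,t)\in\Sigma\times\R$ must have rank at most $k$. Since $dW$ is injective, there is $\xi\in T_{A(0)}\Sigma$ such that
\[
dJ^\infty(\xi)=0,\qquad d\psi^\infty(\xi)=\tau .
\]

We pair $\xi$ with the tangent vector $\eta$, at $c=0$, of the curve of initial points of the symbols $f+c$. By \eqref{Init}, this curve is $J_z=s(z)/(\mu+2\pi c)$, $\phi_z=0$. At $A(0)$ we have $dU=\sum_zJ_z\,d\phi_z$, so
\[
\omega(\eta,\xi)=-\frac{2\pi}{\mu}\,dU(\xi).
\]
On the other hand, we can compute this pairing after applying $W$. Using the first statement of Lemma \ref{Wave} for $f+c$, we get
\[
\omega(\eta,\xi)=\sum_z\tau_z\,\frac{d\tau_z(f+c)}{dc}\Big|_{c=0}
=\frac1{2\pi}\sum_z\tau_z\left(\frac1{f(\theta_z+)}-\frac1{f(\theta_z-)}\right).
\]
Every term of the last sum is negative. Hence $dU(\xi)\ne0$.
\end{proof}

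\subsection{Symbols vanishing on some arcs}\label{Gaps}

Theorem \ref{FH} does not apply to indicator functions. However, transversality is an algebraic property of the data $(\Lambda,s,\mu)$, whereas the vanishing of $f$ on an arc is a transcendental relation between them.

\begin{proposition}\label{TransAll}
Every non-constant symbol of $\mathcal S$ is transversal.
\end{proposition}

\begin{proof}
We may assume that $f$ takes algebraic values $f_j\ge0$ on consecutive arcs $(\theta_j,\theta_{j+1})$ of lengths $\ell_j$. Let $K\subset\R$ be the field generated by $\mu$ and the numbers $f_j$, $\cos\theta_j$, $\sin\theta_j$. Choose a transcendence basis $t^0\in\R^r$ of $K$, where $r=0$ is allowed.

We apply the implicit function theorem to the minimal polynomial of a primitive element of $K$ over $\mathbb Q(t^0)$. This gives an embedding $x\mapsto x(t)$ of $K$ into the germs of real-analytic functions at $t^0$, with $x(t^0)=x$. Algebraic numbers go to constants, the image is stable under partial derivatives, and a germ in the image that vanishes at $t^0$ is zero.

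Let $\theta_j(t)$ be the angles, close to $\theta_j$, with the deformed cosines and sines. Let $\ell_j(t)$ be the lengths of the corresponding arcs. Define
\[
2\pi c(t)=\mu(t)-\sum_jf_j\,\ell_j(t),\qquad\text{so that }c(t^0)=0 .
\]
The symbol $f^t$ equal to $f_j+c(t)$ on the $j$-th deformed arc has the same jump sizes as $f$, and its integral is $\mu(t)$.

Since $d\theta=\cos\theta\,d\sin\theta-\sin\theta\,d\cos\theta$, the partial derivatives of $2\pi c$ belong to the image of $K$. If they all vanished at $t^0$, then $c$ would vanish identically. At a rational point $t$ near $t^0$, the numbers $\mu(t)>0$ and $e^{i\ell_j(t)}$ are algebraic. The relation $\mu(t)=\sum_jf_j\ell_j(t)$ would then contradict Theorem \ref{BakerThm}.

Hence $r\geq1$ and $dc(t^0)\ne0$. We can choose $t$ near $t^0$, with algebraically independent coordinates, such that $c(t)>0$. Evaluation at $t$ defines a field embedding of $K$ into $\R$, which extends to an automorphism of $\C$ fixing $i$. By \eqref{Init} and the definition of $\Phi$, this automorphism maps the orbit of $f$ to the orbit of $f^t$. It maps Zariski closures to Zariski closures and tangent spaces to tangent spaces, and it respects the linear forms $dN$ and $dU$. The symbol $f^t$ is strictly positive, hence transversal by Proposition \ref{TransPos}. So $f$ is transversal.
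\end{proof}

\subsection{Continuation to negative sizes}\label{Cross}

\begin{proposition}\label{Neg}
Let $f=1+h$ and $\td f=1+\td h$ be non-constant symbols of $\mathcal S$ with mean $1$. Assume that $\ln(D_n(f)/D_n(\td f))$ is an affine function of $n$ along an infinite arithmetic progression. Then there are $q\ge1$, $n_1\in\Z$ and a real $a\ne0$ such that
\begin{equation}\label{Family}
E_n(\kappa-h)=E_n(\kappa+1-a-a\td h)
\end{equation}
as rational functions of $\kappa$, for all $n\ge q$ with $n\equiv n_1\pmod q$.
\end{proposition}

\begin{proof}
Let $Z$ be the variety of the joint orbit. Take for $q$ a common multiple of $q_0$ and of the step of the progression, and let $-n_1$ be a term of the progression. For every integer $n\equiv n_1\pmod q$, the functions $E\circ\Phi^{-n}$ and $\td E\circ\Phi^{-n}$ are regular and equal at $P_{mq}$ for all large $m$. Therefore
\begin{equation}\label{OnZ}
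E\circ\Phi^{-n}=\td E\circ\Phi^{-n}
\end{equation}
at every point of $Z$ where both sides are regular.

\emph{Step 1: crossing $N=0$.} By Proposition \ref{TransAll} and the last statement of Lemma \ref{Closure}, neither $dU$ nor $d\td U$ vanishes identically on $T_{P_0}Z\cap\ker dN$. We can thus choose real tangent vectors $\xi_0,\xi_1$ on which $(dN,dU,d\td U)$ takes the values $(1,0,a_0)$ and $(0,1,a)$, with $a_0,a$ real and $a\ne0$.

For real $w$, put $\td w=aw+a_0$, and approach $P_0$ along a curve in $Z$ with tangent vector $\xi_0+w\xi_1$. We have $S=0$ at $P_0$. By \eqref{UV}, $S/N$ tends to $w\sigma$ along the curve, where $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Since $\sigma Q=Q$ and $Q\sigma=-Q$, we obtain for $w\ne\pm1$
\[
C^{(0)}:=\K_{-1/N}A\ \longrightarrow\ \frac1\kappa\,A(0),\qquad\kappa=\frac{1+w}{1-w}.
\]
The following backward steps are described, for $j\geq1$, by
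\[
C^{(j)}=\K_{1/(j-N)}\Rot^{-1}C^{(j-1)},\qquad e\circ\Phi^{-j}(N,A)=e\left(j-N,\,C^{(j)}\right).
\]
At $N=0$ this is the forward recursion of Lemma \ref{Dyn}, for the symbol with jumps $s(z)$ at the points $1/z$ and with mean $\kappa$. That symbol is $\kappa-h(-\theta)$, which has the same determinants as $\kappa-h$.

The same holds for the second system, with $\td\kappa=(1+\td w)/(1-\td w)$. For $w$ outside a countable set, none of these determinants vanishes. For $n\ge q$ we may then pass to the limit in \eqref{OnZ}:
\begin{equation}\label{Mob}
E_n(\kappa-h)=E_n(\td\kappa-\td h).
\end{equation}
This is an identity between rational functions of $w$.

\emph{Step 2: $\td w=1$ when $w=1$.} Suppose not. Then $\td\kappa$ maps a neighborhood of $w=1$ homeomorphically onto a neighborhood $\Omega$ of a real number $\kappa_*$. For $w$ close to $1$, the symbol $\kappa-h$ has constant sign. The left side of \eqref{Mob} is then finite and nonzero for every $n$, and it equals $1$ at $w=1$.

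After shrinking $\Omega$, the right side has no zero or pole in $\Omega$, for any $n\ge q$ in the class of $n_1$. By induction along this class, the eigenvalues of the matrices $T_n(\td h)$ that lie in $\Omega$ belong to one finite set. Now the infinite Toeplitz operator with symbol $\td h$ has spectrum $[\min\td h,\max\td h]$ \cite{HW}. Truncating approximate eigenvectors shows that the distance from any point of this interval to the spectrum of $T_n(\td h)$ tends to zero. The interval is not a single point, so $\kappa_*$ lies outside it.

Thus $\kappa_*-\td h$ has constant sign, and $E_n(\kappa_*-\td h)=1$ along the class. This contradicts Remark \ref{BS}.

We conclude that $1-\td w=a(1-w)$. Since $\kappa+1=2/(1-w)$, this means $a\td\kappa=\kappa+1-a$. Multiplying the symbol on the right of \eqref{Mob} by $a$ gives \eqref{Family}.
\end{proof}

\subsection{Final results}

\begin{proof}[proof of Theorem \ref{Main}]
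Let $\rho_n=D_n(f)/D_n(\td f)$. For a constant symbol we take $\mathcal V=0$ and $e=1$. By \eqref{Output},
\[
\rho_{n+1}=\frac{\rho_n^2}{\rho_{n-1}}\cdot\frac{e(P_n)}{\td e(P_n)}\qquad(n\ge1).
\]
So $(P_n,\rho_n,\rho_{n-1})_{n\geq1}$ is an orbit of a rational map that stays in its domain of definition. By Theorem \ref{DML}, $\rho_n$ is constant along an infinite arithmetic progression.

It suffices to show that $\td f$ is congruent to $Cf$ for some $C>0$. Indeed, we then have $\rho_n=C^{-n}$, so $C=1$. If one symbol is constant, so is the other by Remark \ref{BS}. Otherwise we divide each symbol by its mean and apply Proposition \ref{Neg}.

With $\epsilon=-1/\kappa$ and $\td\epsilon=-1/(\kappa+1-a)$, identity \eqref{Family} is the assumption of Proposition \ref{WeakProp} for $h$ and $a\td h$. These two symbols are therefore congruent. Now \eqref{Family} says that the rational functions $\kappa\mapsto E_n(\kappa-h)$ are invariant under translation by $1-a$. If $a\neq1$, they are all constant, equal to their value $1$ at infinity, and this contradicts Remark \ref{BS}. So $a=1$, and $1+h$ is congruent to $1+\td h$.
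\end{proof}

\begin{proof}[proof of Corollary \ref{Cor}]
Item 1 is a special case of Theorem \ref{Main}. For item 2, $(2\pi i)^nD_n$ is a polynomial in $\mu$, in $M$ jump sizes (possibly zero), and in the $M$ jump points and their inverses. By Hilbert's basis theorem, finitely many of the equations $D_n(f)=D_n(\td f)$ imply all the others. In item 3, \eqref{Output} shows that $D_n(f)/D_n(C\td f)$ is eventually constant for some $C>0$. For item 4, we apply Theorem \ref{Main} to $f+c$ and $\td f+c$ with $c$ large.
\end{proof}

\begin{proof}[proof of Theorem \ref{Asym}]
We write $O(n^{-\infty})$ for a quantity that is $O(n^{-k})$ for every $k$. By \eqref{Output}, $(e-\td e)(P_n)=O(n^{-\infty})$. By Lemma \ref{Wave}, $A(n)$ and $\td A(n)$ are bounded.

For $j\in\Z$, write $(e-\td e)\circ\Phi^j$ as a fraction in lowest terms in the variables $(1/N,A,\td A)$. The common zero set $Y$ of all the numerators is defined by finitely many of them, and each of these is $O(n^{-\infty})$ at $P_n$. On a compact set, a power of the distance to $Y$ is bounded by a constant times the largest modulus of the defining polynomials (\L ojasiewicz's inequality \cite{BCR}). Hence there are points $\hat P_n\in Y$ with $\hat P_n=P_n+O(n^{-\infty})$, also in the coordinates $(N,A,\td A)$.

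On a fixed ball and for large $j$, the backward step $\Rot^{-1}\K_{-1/(j+\delta)}$ with $|\delta|\le1$ is regular and $(1+C/j)$-Lipschitz. It differs by $O(|\delta|/j^2)$ from the step with $\delta=0$. For a fixed large $m$, errors therefore grow at most like a power of $n$ between times $n$ and $m$. Thus $\Phi^{m-n}$ is regular at $\hat P_n$ for large $n$, and $\Phi^{m-n}(\hat P_n)\to P_m$.

The function $e-\td e$ vanishes at $\Phi^{m-n}(\hat P_n)$, because $\hat P_n\in Y$. Hence $e(P_m)=\td e(P_m)$ for all large $m$. The ratio $D_n(f)/D_n(\td f)$ is then eventually geometric. It has a positive limit, so it is eventually constant, and Theorem \ref{Main} applies.
\end{proof}

\section{Conclusion and outlooks}

The sequence $Z_n(\mathcal I)$ is a complete invariant of finite unions of arcs up to congruence. In particular it determines the hyperelliptic curve branched at the endpoints, whatever the arithmetic nature of the filling fractions. Three questions are not settled here.
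\begin{itemize}
\item Theorem \ref{Asym} is proved only for strictly positive symbols. For indicator functions, it would say that the all-order expansions of \cite{M1,BG} already determine the arcs. Our stability argument needs a bounded orbit and does not apply to them.
\item For symbols that vanish on an arc, we assumed that the values are algebraic up to a common factor. This is used only in Proposition \ref{TransAll}, and we expect it to be unnecessary.
\item The integer $n(M)$ of Corollary \ref{Cor} comes from Hilbert's basis theorem, and we give no bound for it.
\end{itemize}

\appendix

\section{Averaging and proof of Lemma \ref{Wave}}\label{App}

\emph{The orbit of $f$.} By Theorem \ref{FH}, $\gamma_n=O(1/n)$. Hence $A(n+k)=\Rot^kA(n)+O(\|A(n)\|/n)$ for $0\le k<|\Lambda|$. We compare $U(A(n+k))=(n+k)\gamma_{n+k}$ with Theorem \ref{FH} and invert the Vandermonde matrix $(z^k)$:
\[
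u_z(n)=c_zz^nn^{-2i\tau_z}+o(1)+O(\|A(n)\|/n).
\]
Since $|b_z|=|u_z|=|v_z|$, the orbit is bounded and $|J_z(n)|\to|\tau_z|$. By \eqref{DefA}, $J_z(n)$ has the sign of $s(z)$, which is that of $\tau_z$. So $J_z(n)\to\tau_z$.

\emph{Removal of the oscillating terms.} Let $J$ range over a compact neighborhood of $\tau$ in the hyperplane $\sum_zJ_z=0$ on which no $J_z$ vanishes, and let $\phi$ be arbitrary. The errors below are uniform in the $C^1$ norm. For large $n$, the step from $n$ to $n+1$ is
\[
(J,\phi)\mapsto(J,\phi+\theta)+\frac1n\,\mathsf X(J,\phi+\theta)+O(n^{-2}),
\]
where $\mathsf X$ is the field \eqref{Ham}. We have $\mathsf X=(0,-2J)+\mathsf X_1$, where $\mathsf X_1$ contains only the harmonics $e^{i(\phi_y-\phi_z)}$ with $y\ne z$. Because $y/z\neq1$, there is a field $\mathsf G$ with the same harmonics such that
\[
\mathsf X_1(J,\phi+\theta)=\mathsf G(J,\phi)-\mathsf G(J,\phi+\theta).
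\]
Its $J$-components sum to zero, like those of $\mathsf X_1$. In the coordinates $(\hat J,\hat\phi)=(J,\phi)+\mathsf G(J,\phi)/n$ at time $n$, the step becomes
\[
(\hat J,\hat\phi)\mapsto\left(\hat J,\ \hat\phi+\theta-2\hat J\ln\frac{n+1}n\right)+O(n^{-2}).
\]
Put $\psi=\hat\phi-n\theta+2\hat J\ln n$. In the coordinates $(\hat J,\psi)$, the step differs from the identity by $O(n^{-2}\ln^2n)$, which is summable.

\emph{Passage to the limit.} Fix a large time $n_0$. For $A$ in a small neighborhood $\mathcal O$ of $A(0)$, the first $n_0$ steps are defined by continuity, and $J(n_0)$ is close to $\tau$. By summability, $J(n)$ then stays in the chosen compact set for all $n\ge n_0$.

The maps $W_n:A\mapsto(\hat J(n),\psi(n))$ converge in $C^1$ to a map $W$. Its differential is invertible, because the differentials of the steps are invertible and their distances to the identity are summable. Since $\hat J(n)=J^\infty+O(1/n)$, we get \eqref{WaveEq}.

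Finally, $\sum_z d\hat J_z\wedge d\psi_z=\sum_z d\hat J_z\wedge d\hat\phi_z=\omega+O(1/n)$ in the coordinates $(J,\phi)$ at time $n$. The map $A\mapsto(J(n),\phi(n))$ preserves $\omega$ and has differential $O(\ln n)$. Hence $W_n^*\omega=\omega+O(n^{-1}\ln^2n)$, and $W^*\omega=\omega$. $\square$

\end{document}
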